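\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof for generalized Gearhart-Koshy acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Gearhart-Koshy acceleration replaces the outcome of a Kaczmarz
cycle with the point of least error in the affine hull of this outcome and
the latest iterates.
Rieger proved that this point is determined by a nonsingular linear system
with known data, found the exact error reduction, and solved the system in
linear time by means of a tridiagonal matrix.

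We give a short proof of all these statements for every memory length.
The normal equations hold without any rank condition, and they say that each
step is nonzero and orthogonal to the steps in memory.
This yields the absence of breakdown and the tridiagonal matrix at once.
\end{abstract}

\section{Introduction}

The method of Kaczmarz \cite{Kaczmarz} solves a consistent linear system by
projecting onto its hyperplanes one after another.
Gearhart and Koshy \cite{Gearhart} observed for homogeneous problems that the
distance to the unknown solution can be minimized exactly along the direction
of a full cycle, and Tam \cite{Tam} removed the homogeneity assumption.

Rieger \cite{Rieger} enlarged this line to the affine hull of the last $\ell$
iterates and the outcome of the cycle.
His main result consists of three statements.
A single search amounts to a linear system with known data and has an explicit
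gain (Theorem 7).
The resulting iteration cannot break down (Theorem 10).
Finally, a formula involving a tridiagonal matrix produces the same iterates
at a cost that is linear in $\ell$ (Theorem 14).
The proof uses a lemma that keeps the new point out of the old affine hull,
an induction on three invariants, an update rule for Gram matrices, and a
second induction with three cases that follows these matrices as the memory
fills and moves.

\medskip

Later treatments are based on Gram-Schmidt orthogonalization.
Hegland and Rieger \cite{Hegland} consider unlimited memory.
They identify the search spaces with shifted Krylov spaces and verify an
orthogonalizing algorithm by a simultaneous induction on nondegeneracy,
orthonormality and optimality (Theorems 11 and 12).
For related work on randomized methods see \cite{Sun}.

The work closest to ours is that of Wang, Sun, Han and Xie \cite{Wang}, who
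treat tensor systems and any memory length.
Like us, they start from the minimization problem.
They establish full rank in a separate result (Lemma 3.2), use it to express
the step through a projector, introduce a truncated Gram-Schmidt sequence,
show that it is orthogonal and spans the right space (Proposition 4.1), and
then prove that the two algorithms agree.
In both \cite{Hegland} and \cite{Wang}, the algorithm justified in this way
is a substitute for the tridiagonal one.

\medskip

The purpose of this note is to prove all three statements from \cite{Rieger}
by a shorter argument.
The proofs in \cite{Hegland,Rieger,Wang} secure the nondegeneracy of a search
before they analyze it, and we reverse this order.
The nearest point in an affine hull exists whether or not the spanning points
are independent, and the step leading to it satisfies normal equations with
right-hand side $(0,\ldots,0,\gamma)^T$, where $\gamma>0$.
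The zeros say that the step is orthogonal to the steps in memory, and the last
entry says that it does not vanish.
Taking differences of consecutive iterates therefore turns their Gram matrix
into a positive diagonal matrix.
This is Lemma \ref{key} below.
It takes the place of the rank arguments, the Gram matrix updates and the
Gram-Schmidt sequences.
The only induction left is the observation that sequences with the same
initial value and the same recursion coincide.

\medskip

What we contribute is this route, and the individual facts are known.
Lemma \ref{cycle}, the normal equations and the use of Cramer's rule are taken
from \cite{Rieger}, and we prove them again to be self-contained.
The orthogonality of the steps is contained in \cite{Hegland} and \cite{Wang},
where they are multiples of the Gram-Schmidt vectors, and it has a classical
analogue in the truncated Orthomin method, see \cite{Eisenstat}.
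The bidiagonal factorization we use is the familiar one of the inverse
covariance matrix of a random walk.

\section{Preliminaries}

Let $A=(a_1,\ldots,a_m)^T\in\R^{m\times n}$ have nonzero rows, let $b$ belong
to the range $\mathcal{R}(A)$, and let $x^*$ be an arbitrary solution of
$Ax=b$.
The orthogonal projector onto the hyperplane $H_i:=\{z:a_i^Tz=b_i\}$ is
denoted by $P_i$.
A Kaczmarz cycle from $x\in\R^n$ computes
\[y_0:=x,\qquad
r_i(x):=\frac{a_i^Ty_{i-1}-b_i}{\|a_i\|},\qquad
y_i:=P_i(y_{i-1})=y_{i-1}-r_i(x)\frac{a_i}{\|a_i\|}\]
for $i=1,\ldots,m$.
It thus provides the vector $r(x)\in\R^m$ and the quantities
\[P(x):=y_m,\qquad d(x):=P(x)-x,\qquad
\gamma(x):=\tfrac12\big(\|r(x)\|^2+\|d(x)\|^2\big).\]
Clearly $\gamma(x)>0$ when $d(x)\neq0$.
The next lemma is all we need to know about the cycle.

\begin{lemma}\label{cycle}
For every $x\in\R^n$, we have
\begin{equation}\label{angle}
d(x)^T(x^*-x)=\gamma(x),
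\end{equation}
and $d(x)=0$ is equivalent to $Ax=b$.
\end{lemma}

\begin{proof}
The points $y_i$ and $x^*$ lie in $H_i$, and $y_i-y_{i-1}$ is normal to $H_i$,
so $r_i(x)^2=\|y_{i-1}-x^*\|^2-\|y_i-x^*\|^2$.
Summation gives
\[\|r(x)\|^2=\|x-x^*\|^2-\|x+d(x)-x^*\|^2=2d(x)^T(x^*-x)-\|d(x)\|^2,\]
which is \eqref{angle}.
If $d(x)=0$, this forces $r(x)=0$, so $x=y_i\in H_i$ for all $i$.
Conversely, every $P_i$ fixes every solution.
\end{proof}

Recall that an affine subspace $S$ contains a unique point $z$ nearest to
$x^*$, and that $x^*-z$ is orthogonal to all differences of points of $S$.
We write $e=(0,\ldots,0,1)^T$, and $D$ is the square matrix with entries $1$
on the diagonal, $-1$ directly below it and $0$ elsewhere.
Their sizes are determined by the context.
Blocks may be empty, and the $0\times0$ matrix is nonsingular with
determinant $1$.

\section{Acceleration by affine search}

We first examine a single search.
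The following statement contains Theorem 7 of \cite{Rieger}.
It is important that part a) makes no independence assumption.

\begin{theorem}\label{single}
Let $x_1,\ldots,x_\ell\in\R^n$ satisfy $d(x_\ell)\neq0$ and
\begin{equation}\label{last}
x_\ell=\argmin_{\xi\in\aff(x_1,\ldots,x_\ell)}\|\xi-x^*\|^2,
\end{equation}
and set
\[V:=(x_1-x_\ell,\ldots,x_{\ell-1}-x_\ell),\qquad
M:=(V,d(x_\ell)),\qquad\gamma:=\gamma(x_\ell).\]
Let $x_\ell+u$ be the point nearest to $x^*$ in
$\aff(x_1,\ldots,x_\ell,P(x_\ell))=x_\ell+\mathcal{R}(M)$, let $s\in\R^\ell$
be any vector with $u=Ms$, and let $\sigma$ be its last entry.
\begin{itemize}
\item[a)] We have
\begin{align}
&M^TMs=M^Tu=\gamma e,\label{normal}\\
&\|x_\ell-x^*\|^2-\|x_\ell+u-x^*\|^2=\|u\|^2=\gamma\sigma>0.\label{gain}
\end{align}
\item[b)] If $V^TV$ is nonsingular, i.e.\ if $x_1,\ldots,x_\ell$ are affinely
independent, then $s$ is the only solution of $M^TMs=\gamma e$, and
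\[\sigma=\gamma\,\frac{\det(V^TV)}{\det(M^TM)}.\]
\end{itemize}
\end{theorem}

\begin{proof}
a) The vector $x^*-x_\ell-u$ is orthogonal to the columns of $M$, and
$x^*-x_\ell$ is orthogonal to those of $V$.
With \eqref{angle}, we obtain
\[M^Tu=M^T(x^*-x_\ell)=\gamma e.\]
As $\gamma>0$, we have $u\neq0$.
Statement \eqref{gain} follows from the Pythagorean theorem and
$\|u\|^2=s^TM^Tu=\gamma\sigma$.

b) Replacing the last column of $M^TM$ with $M^TMs=\gamma e$ multiplies the
determinant by $\sigma$.
Hence $\sigma\det(M^TM)=\gamma\det(V^TV)\neq0$, which proves both claims.
\end{proof}

To analyze Algorithm \ref{basic}, we write down the sequence that it is meant
to compute.
Fix $x_0\in\R^n$ and an integer $\ell\ge1$, and let $j_k:=\max\{k-\ell+1,0\}$.
As long as $d_k:=d(x_k)\neq0$, we \emph{define}
\begin{equation}\label{sequence}
S_k:=\aff(x_{j_k},\ldots,x_k,P(x_k)),\qquad
x_{k+1}:=\argmin_{\xi\in S_k}\|\xi-x^*\|^2.
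\end{equation}
This makes sense whatever the dimension of $S_k$ may be.
We denote the steps by $u_k:=x_{k+1}-x_k$ and put
\[V_k:=(x_{j_k}-x_k,\ldots,x_{k-1}-x_k),\qquad
M_k:=(V_k,d_k),\qquad\gamma_k:=\gamma(x_k).\]

\begin{lemma}\label{key}
Whenever $d_k\neq0$, Theorem \ref{single} applies to $x_{j_k},\ldots,x_k$,
and the matrix $V_k^TV_k$ is nonsingular with
\begin{equation}\label{inverse}
(V_k^TV_k)^{-1}
=D\diag\big(\|u_{j_k}\|^{-2},\ldots,\|u_{k-1}\|^{-2}\big)D^T.
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{last} is trivial for $k=0$.
For $k>0$, it holds because $x_{j_k},\ldots,x_k$ lie in $S_{k-1}$, where $x_k$
is nearest to $x^*$.
Thus Theorem \ref{single}a) gives $u_h\neq0$ and $V_h^Tu_h=0$ in every
step $h$.
If $j_k\le i<h<k$, then $j_h\le i$, so $u_i\in\mathcal{R}(V_h)$ and
$u_i^Tu_h=0$.
Since $V_kD=-(u_{j_k},\ldots,u_{k-1})$, we arrive at
\[D^TV_k^TV_kD=\diag\big(\|u_{j_k}\|^2,\ldots,\|u_{k-1}\|^2\big).\]
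The right-hand side is nonsingular, and inversion yields \eqref{inverse}.
\end{proof}

\begin{algorithm}[ht]
\caption{Affine search, Algorithm 3 in \cite{Rieger}}\label{basic}
\KwIn{$A$, $b$, $x_0$, $\ell$}
\For{$k=0,1,2,\ldots$}{
  obtain $d_k=d(x_k)$ and $\gamma_k=\gamma(x_k)$ from one cycle\;
  \lIf{$d_k=0$}{\Return $x_k$}
  $M_k\gets(x_{j_k}-x_k,\ldots,x_{k-1}-x_k,d_k)$\;
  find $s_k$ with $M_k^TM_ks_k=\gamma_ke$\;
  $x_{k+1}\gets x_k+M_ks_k$\;
}
\end{algorithm}

We can now read off Theorem 10 of \cite{Rieger}.
From here on, $\sigma_k$ is the last entry of $s_k$, and $\bar s_k$ is the
vector of its other entries.

\begin{theorem}\label{iteration}
The linear systems in Algorithm \ref{basic} are uniquely solvable, and the
algorithm generates the sequence \eqref{sequence} for every solution $x^*$.
If it stops, it returns a solution of $Ax=b$.
Every step it takes satisfies
\begin{align}
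&\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2=\gamma_k\sigma_k
=\gamma_k^2\,\frac{\det(V_k^TV_k)}{\det(M_k^TM_k)},\label{decay}\\
&\|x_{k+1}-x^*\|^2\le\|P(x_k)-x^*\|^2.\label{better}
\end{align}
\end{theorem}

\begin{proof}
Suppose that the algorithm has reproduced $x_0,\ldots,x_k$ from
\eqref{sequence}.
If $d_k=0$, it stops, and $Ax_k=b$ by Lemma \ref{cycle}.
Otherwise, Lemma \ref{key} lets us use both parts of Theorem \ref{single}.
They show that $s_k$ exists and is unique, that $M_ks_k=u_k$, and that
\eqref{decay} holds.
Inequality \eqref{better} follows from $P(x_k)\in S_k$.
\end{proof}

\begin{remark}
For $\ell=1$, we get the step-size $\sigma_k=\gamma_k/\|d_k\|^2$ of the
line-search from \cite{Gearhart} and \cite{Tam}, with gain
$\gamma_k^2/\|d_k\|^2$.
For $\ell\ge n$, the algorithm stops at an index $k\le n$.
Indeed, if step $n-1$ is taken, then $M_{n-1}$ has $n$ independent columns,
so $S_{n-1}=\R^n$ and $x_n=x^*$.
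\end{remark}

\section{Efficient updating}

It remains to justify Algorithm \ref{fast}, which avoids forming $M_k^TM_k$.
For $\alpha_1,\ldots,\alpha_\nu>0$, it uses the tridiagonal matrix
\[C(\alpha_1,\ldots,\alpha_\nu):=\begin{pmatrix}
\alpha_1^{-1}&-\alpha_1^{-1}\\
-\alpha_1^{-1}&\alpha_1^{-1}+\alpha_2^{-1}&\ddots\\
&\ddots&\ddots&-\alpha_{\nu-1}^{-1}\\
&&-\alpha_{\nu-1}^{-1}&\alpha_{\nu-1}^{-1}+\alpha_\nu^{-1}
\end{pmatrix},\]
which is the product $D\diag(\alpha_1^{-1},\ldots,\alpha_\nu^{-1})D^T$
written out.

\begin{algorithm}[ht]
\caption{Affine search in linear time, Algorithm 4 in \cite{Rieger}}
\label{fast}
\KwIn{$A$, $b$, $x_0$, $\ell$}
\For{$k=0,1,2,\ldots$}{
  obtain $d_k=d(x_k)$ and $\gamma_k=\gamma(x_k)$ from one cycle\;
  \lIf{$d_k=0$}{\Return $x_k$}
  $V_k\gets(x_{j_k}-x_k,\ldots,x_{k-1}-x_k)$\;
  $p_k\gets V_k^Td_k$\;
  $q_k\gets C(\gamma_{j_k}\sigma_{j_k},\ldots,\gamma_{k-1}\sigma_{k-1})\,p_k$\;
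  $\sigma_k\gets\gamma_k/(\|d_k\|^2-p_k^Tq_k)$\;
  $\bar s_k\gets-\sigma_kq_k$\;
  $x_{k+1}\gets x_k+V_k\bar s_k+\sigma_kd_k$\;
}
\end{algorithm}

The following statement is Theorem 14 of \cite{Rieger}.

\begin{theorem}\label{same}
Algorithm \ref{fast} never divides by zero, and it computes the same
coefficients and iterates as Algorithm \ref{basic}.
\end{theorem}

\begin{proof}
The stopping rules agree, so it suffices to check that the output of
Algorithm \ref{basic} obeys the assignments in Algorithm \ref{fast}.
By \eqref{gain}, we have $\|u_i\|^2=\gamma_i\sigma_i>0$, so \eqref{inverse}
says that $q_k=(V_k^TV_k)^{-1}p_k$.
The two block rows of $M_k^TM_ks_k=\gamma_ke$ are
\[V_k^TV_k\bar s_k+\sigma_kp_k=0,\qquad
p_k^T\bar s_k+\sigma_k\|d_k\|^2=\gamma_k.\]
The first gives $\bar s_k=-\sigma_kq_k$, and the second then becomes
$\sigma_k(\|d_k\|^2-p_k^Tq_k)=\gamma_k$.
The bracket is nonzero because $\gamma_k>0$.
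\end{proof}

This completes the proof of the three statements.
As for the cost, forming $V_k$ and multiplying by $V_k^T$ and $V_k$ takes at
most $5\ell n$ flops, and everything else outside the Kaczmarz cycle takes
$O(m+n+\ell)$ flops.

\begin{remark}
The argument does not depend on discarding the oldest iterate.
Let step $k$ use the iterates with indices in a set $I_k$, listed in
increasing order, where $I_0=\{0\}$ and $k\in I_k\subset I_{k-1}\cup\{k\}$.
Theorem \ref{single}a) applies in every step as before.
If $i<i'\le h$ belong to $I_k$, then $x_i,x_{i'}\in S_{h-1}$, so
\[(x_{i'}-x_i)^T(x^*-x_h)=0.\]
Subtracting this identity for two values of $h$ shows that the differences of
consecutive stored iterates are mutually orthogonal.
The case $h=i'$ and \eqref{gain} give
\[\|x_{i'}-x_i\|^2=\|x_i-x^*\|^2-\|x_{i'}-x^*\|^2
=\sum_{t=i}^{i'-1}\gamma_t\sigma_t>0.\]
Hence Theorems \ref{iteration} and \ref{same} hold for any such rule, provided
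that these sums, taken over consecutive elements $i<i'$ of $I_k$, are used as
the arguments of $C$.
\end{remark}

\section{Application to the random Kaczmarz method}

In the random Kaczmarz method \cite{Strohmer}, the rows that make up a cycle
change from step to step.
Our proofs never compare two cycles, so they cover every realization of this
process, as considered in Section 6 of \cite{Rieger}.

\begin{corollary}
In step $k$, replace $P$ with any finite composition $P^{(k)}$ of projectors
from $\{P_1,\ldots,P_m\}$ such that $P^{(k)}(x_k)\neq x_k$, and compute $d_k$
and $\gamma_k$ from this composition.
Then Algorithms \ref{basic} and \ref{fast} are well-defined and agree, and
\eqref{sequence}, \eqref{decay} and \eqref{better} hold with $P^{(k)}$ in
place of $P$.
\end{corollary}

\begin{proof}
The point $x^*$ solves the equations selected in step $k$, so Lemma
\ref{cycle} applied to these equations gives $d_k^T(x^*-x_k)=\gamma_k>0$.
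Except for the stopping rule, no other property of $P$ was used.
\end{proof}

A random cycle that fixes $x_k$ certifies only the equations it has visited,
so it is drawn again and does not end the iteration.
Note also that the denominator of $\sigma_k$ remains $\|d_k\|^2-p_k^Tq_k$.
The opposite sign in Algorithm 6 of the preprint version of \cite{Rieger} is
a misprint.

\end{document}
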